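# Improving Performance in Navigation to a Wall without a Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot makes repeated trips from a start point to a wall at distance $n$, through an unknown scene of axis-parallel rectangles with integral corners. Blum and Chalasani showed that a deterministic robot can keep its $i$th trip, for $i\le n$, within a factor $O(\sqrt{n/i})$ of the shortest path, and that this rate is optimal. Their robot stores a growing map. We ask how much must actually be remembered from one trip to the next.

We show that, up to subpolynomial factors, no map is needed. Suppose the robot is told the number of the current trip. If it remembers nothing, its first $k\le n$ trips can still have average ratio $\sqrt{n/k}\cdot k^{o(1)}$. If it keeps $\lceil\log_2 i\rceil$ bits after trip $i$, and may use scratch memory during a trip, then every trip $i\le n$ can have ratio $\sqrt{n/i}\cdot i^{o(1)}$. This guarantee requires $(1-o(1))\log_2 i$ bits. In contrast, a constant ratio requires $\Omega(n)$ bits.

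The main step is a construction of $k$ deterministic one-trip strategies that share no information and never walk backward, yet in every scene have average ratio $\sqrt{n/k}\cdot k^{o(1)}$.

## 1 Introduction

A commuter in an unfamiliar town gets to work a little faster each week. The obvious explanation is that she is learning the streets. But suppose she forgets every street overnight, and all that survives is one number on a scrap of paper. Could she still improve at nearly the same rate?

We study this question for the *wall problem*. A robot must get from the origin to the line $x=n$, past rectangles that it discovers by touch. For a single trip, the best deterministic ratio of distance walked to shortest path length is $\Theta(\sqrt n)$ [14, 6]. For $k\le n$ trips, Blum and Chalasani [4] proved that the best average ratio is $\Theta(\sqrt{n/k})$. They also achieved ratio $O(\sqrt{n/i})$ on each trip $i\le n$.

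Memory seems essential to their algorithm. It builds a *fence-tree*, in which the obstacles already found determine where to search next. It resumes this search on later trips, and it stores the best path so far. The tree ensures that different parts of the search do not duplicate one another. It is not clear how a robot that forgets its earlier trips could avoid such duplication.

### 1.1 Results and measures of memory

We allow the robot any amount of scratch memory during a trip, and count the bits in the *note* that it carries to the next trip. The robot is deterministic and is told the trip number. (Otherwise it can keep a counter, at the price of $\log i+O(1)$ more bits.) Logarithms are to base 2, and

$$\gamma(k)=2^{C\sqrt{\log (4k)\,\log\log (4k)}}=k^{o(1)},$$

where $C$ is a sufficiently large absolute constant.

Call a deterministic one-trip strategy a *plan*, and a list of plans a *portfolio*. Our main result (Theorem 10) is that for every power of two $k\le n$, there is a portfolio of $k$ plans whose average ratio is at most $\gamma(k)\sqrt{n/k}$ in every scene. Conversely, for any $k$ plans there is a scene in which all have ratio $\Omega(\sqrt{n/k})$ (Theorem 1).

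The memory required then depends on the guarantee we ask for.

* **The cumulative guarantee needs no note.** A robot that remembers nothing can have average ratio $O(\gamma(k)\sqrt{n/k})$ over its first $k$ trips, for all $k\le n$ at once (Theorem 11). Unlimited memory improves this by at most a factor $O(\gamma(k))$.
* **The per-trip guarantee needs about $\log i$ bits.** With $\lceil\log i\rceil$ bits, every trip $i\le n$ can have ratio $O(\gamma(i)\sqrt{n/i})$. Any ratio of the form $i^{o(1)}\sqrt{n/i}$ requires $(1-o(1))\log i$ bits (Theorem 12).
* **A constant ratio needs $\Theta(n)$ bits.** Notes of $o(n)$ bits do not suffice, however they are written (Theorem 3). A note of $O(n)$ bits, written with knowledge of a shortest path, does suffice (Theorem 13).

The portfolio bounds also determine, up to a factor $O(\gamma(k))$, the best ratio in three other models, for powers of two $k\le n$. These are a team of $k$ robots that cannot communicate (judged by the first arrival), one robot with $\log k$ bits of advice, and one robot with $\log k$ random bits. In each case the answer is $\sqrt{n/k}$.

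All our results concern a wall target. We do not treat point targets.

### 1.2 Main ideas and the basic strategy

We divide the scene recursively into vertical slabs, each with $b$ children. To cross a slab, the robot keeps a list of guesses for the height of the shortest path. It tries each child with one of the guesses, and retries with coarser and more expensive guesses if that fails.

The difficulty is to discard wrong guesses quickly without discarding the right one, which also fails on some children. We color the children and let each color use its own guess. A guess is discarded when it has failed $O(\log b)$ times *within one color*. This rule bounds the cost whatever the scene does. It spares the right guess provided that the children on which that guess can fail are spread evenly among the colors.

The plans differ only in their colorings. An adversary knows all the plans and may mislead each of them separately. However, the condition for success involves only the colorings and the shortest path, so the other obstacles cannot spoil it. We show that $b$ choices of colorings per level are enough. With $d$ levels, $b^d$ plans then reduce the problem to slabs of width about $n/b^d$, where the one-trip method of [6] has ratio $O(\sqrt{n/b^d})$. The exponent is optimal because the number of plans equals the number of slabs.

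### 1.3 Related work

The closest work is [4], from which we take the model and the notion of a post. The fence argument of Section 5.1 is that of Blum, Raghavan and Schieber [6]. Theorem 1 is a small adaptation of the brick-pattern bounds in [14, 4].

Berman et al. [3] gave a randomized one-trip algorithm of ratio $O(n^{4/9}\log n)$. General derandomization [7] turns a randomized algorithm into a portfolio whose size depends on the description length of the input. It gives no tradeoff for small $k$. Our ratio is below that of [3] already for $k\ge n^{1/9+\varepsilon}$. Small portfolios have been studied for metrical task systems by Cosson and Massoulié [10], and for search on a line by Krizanc [12]. Pelc and Yadav [15] study the advice needed to find a treasure in a polygonal terrain with constant ratio. We know of no earlier bounds on memory between trips in the wall problem.

Our slab tree and its difficulty measure are modeled on the tree distance that Andoni, Krauthgamer and Onak [1] introduced for edit distance. The use of many accuracies at each node was suggested by their non-uniform sampling. The harmonic sum in Lemma 9 is the one familiar from uniform task systems [8].

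Theorem 3 combines known techniques. These are two-block recursions in the style of [11, 5], an escape price as in [9], and Mikkelsen's repetition argument for advice lower bounds [13].

## 2 The model

A *scene* $S$ is a finite set of axis-parallel rectangles with integral corners and disjoint interiors. The robot must avoid the interiors. It may follow boundaries, and so may pass between rectangles that touch. Each trip starts at the free point $s=(0,0)$ and ends on first reaching the line $x=n$, where $n$ is a positive integer. (Returning to $s$ by retracing the trip would only double the costs.) Let $L=L(S)\ge n$ be the length of a shortest path from $s$ to the wall.

The robot knows $n$ and its own coordinates. Our algorithms use only the sense of touch. Our lower bounds hold even if touching a rectangle reveals all of it.

For a plan $P$, let $P(S)$ be the distance it walks, or $\infty$ if it never arrives. Its *ratio* in $S$ is $P(S)/L$. The plan used on trip $i$ may depend only on $n$, $i$ and the note. Thus a robot with a $\beta$-bit note has at most $2^\beta$ possible plans for trip $i$.

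Following [4], the *per-trip ratio* $\rho_i$ is the worst case over scenes of the ratio of trip $i$. The *cumulative ratio* for $k$ trips is the worst case of the average ratio of the first $k$ trips.

**Conventions.** Right and up are the directions $+x$ and $+y$. For an integer $x$, *column* $x$ is the strip between abscissas $x$ and $x+1$, and its *midline* has abscissa $x+\frac12$. We write $[b]=\{1,\dots,b\}$. All procedures halt as soon as the wall is reached.

## 3 Two Lower Bounds

### 3.1 Portfolios of size $k$

**Theorem 1 (Portfolio Lower Bound)** *For any $k$ plans, there is a scene in which each has ratio at least $\frac1{11}\sqrt{n/k}$.*

**Proof:** Place the bricks $[x,x+1]\times[(j-1)n,(j+1)n]$ for all $0\le x<n$ and $|j|\le n+2$ with $j\equiv x \pmod 2$. Run each plan in this scene for distance $n^2$.

Within this range, the midline of column $x$ is free only at heights $jn$ with $j\not\equiv x\pmod 2$. So reaching each new midline takes vertical distance at least $n$, and no plan arrives.

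Cut each walk into at most $2n$ pieces of length at most $n/2$. A piece meets at most one of the $n$ midlines. It therefore touches bricks in at most three columns, and at most two bricks in each. In total, at most $12nk$ bricks are touched. Delete all the others. The walks do not change, so each plan has length at least $n^2$ in the resulting scene.

Let $q=\lceil5\sqrt{nk}\,\rceil$. The interior of a brick meets at most one of the lines $y=jn$ with $0\le j<q$. So one of these lines is obstructed by at most $12nk/q$ bricks. Climbing to this line and following it, with a detour of $2n$ at each brick, gives

$$L\le nq+24n^2k/q\le 11n\sqrt{nk}.\qquad\blacksquare$$

### 3.2 Constant ratio

We first consider a game on the real line. A player is shown a sequence of sets, one at a time. She must move to a point of each set, and she pays the distance moved.

Fix an even integer $q\ge4$, and put $M=q^2$ and $a_j=(M/2)^j$. Define

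$$U_0=\{0,2\},\qquad U_{j+1}=U_j\cup(U_j+4a_j).$$

By induction $U_j\subseteq[0,2a_j]$. So the two copies of $U_j$ in $U_{j+1}$ are at least $2a_j$ apart, and $U_{j+1}$ has diameter at most $6a_j$.

We define a random sequence $\sigma_j$ of $M^j$ nonempty subsets of $U_j$. The sequence $\sigma_0$ is one set, equally likely to be $\{0\}$ or $\{2\}$. The sequence $\sigma_{j+1}$ has $M$ independent phases. In each phase a fair coin selects one copy of $U_j$, a fresh $\sigma_j$ is drawn in that copy, and the entire other copy is added to each of its sets.

**Lemma 2** *(a) An online player who starts in $U_j$ pays at least $a_j$ in expectation on $\sigma_j$, even if she may resign at any time for a fee of $2a_j$.*

*(b) Let $o_j$ be the expectation of the optimal offline cost of $\sigma_j$ from its worst starting point in $U_j$, without resigning. For $J=\lceil2q\ln q\rceil$ we have $o_J\le26a_J/q$.*

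**Proof:** Part (a). For $j=0$ she pays at least 2 with probability $\frac12$.

For $\sigma_{j+1}$, consider a phase that begins before she has resigned. If the coin selects her current copy, charge the phase for her moves until she leaves that copy or resigns, and a further $2a_j$ if she does either. By induction the expected charge, given the past, is at least $a_j/2$. Charge $a_j/2$ to each phase after she resigns.

The charges do not exceed her true cost. Indeed, leaving a copy costs at least $2a_j$, and the fee is $Ma_j\ge2a_j+(M-1)a_j/2$. So her expected cost is at least $Ma_j/2=a_{j+1}$.

Part (b). The offline player moves to the copy that is selected less often and stays in it. A sum $Z$ of $M$ independent signs satisfies

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{M/3}\ge q/2.$$

Hence $o_{j+1}\le6a_j+\frac M2(1-\frac1{2q})o_j$, which gives

$$\frac{o_{j+1}}{a_{j+1}}\le\frac{12}{q^2}+\Big(1-\frac1{2q}\Big)\frac{o_j}{a_j}.$$

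Since $o_0/a_0=2$, we get $o_j/a_j\le24/q+2e^{-j/(2q)}$. $\blacksquare$

**Theorem 3 (Constant-Ratio Lower Bound)** *For every $R\ge2$ there is a positive $c_R=2^{-O(R\log^2R)}$ such that, if $\log(2k)\le c_Rn$, then for any $k$ plans there is a scene in which each has ratio at least $R$. Hence $\rho_i<R$ requires a note of more than $c_Rn-1$ bits, whatever $i$ is.*

**Proof:** Take $q=324\lceil R\rceil$ and $J$ as in Lemma 2. Put $a=a_J$, $c_R=1/(36M^J)$ and $N=\lfloor n/M^J\rfloor$. Then $N\ge18\log(2k)$.

Concatenate $N$ independent copies of $\sigma_J$ to obtain at most $n$ sets $A_0,A_1,\dots$. Let $Y=nNa$. For each set $A_x$, cut $[x,x+1]\times[-Y,Y]$ into rectangles at the heights in $nA_x$. These rectangles form the scene.

Vertical motion between columns is unobstructed, so Lemma 2(b) gives $\mathbb EL\le n+26Y/q\le27Y/q$. Therefore $L\le54Y/q$ with probability at least $\frac12$.

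Each plan defines a player who starts at 0. On seeing $A_x$, she moves to $1/n$ times the height at which the plan first meets the midline of column $x$. If the plan does not get there before walking distance $Y$, she moves to $\min A_x$ instead. She is an online player, because the plan cannot touch a later column before meeting that midline. If the plan has length less than $Y$, then its length is at least $n$ times her cost.

Let $X_t$ be the minimum of $a$ and her cost on the $t$th copy of $\sigma_J$. Consider a player who imitates her on that copy, but resigns instead of making a move that would take the cost above $a$. This player pays at most $3X_t$. By Lemma 2(a), the expectation of $X_t$ given the earlier copies is at least $a/3$. The Azuma–Hoeffding inequality now gives

$$\Pr\Big[\sum_tX_t\le Na/6\Big]\le e^{-N/18}<\frac1{2k}.$$

So there is a scene with $L\le54Y/q$ in which all $k$ plans have length at least $Y/6$. Their ratios are at least $q/324\ge R$. $\blacksquare$

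## 4 The Portfolio: Preliminaries

Fix a scene and a shortest path. For $0\le x<n$, let $f(x)$ be the height at which this path first meets the midline of column $x$. Put $f(x)=f(n-1)$ for $x\ge n$. Then

$$|f(0)|+\sum_{x\ge1}|f(x)-f(x-1)|\le L.\tag{1}$$

The function $f$ is unknown to the plans.

Our plans never move left. Their horizontal cost is therefore $n\le L$, and we need only count vertical cost. They are built from two motions.

**Shift$(z)$.** Move vertically toward height $z$. When a rectangle blocks the way, follow its side to its right corner and continue. The vertical cost is exactly the change in height.

**Advance$(\tau,X)$.** Move right at the current height $y$ while the abscissa is less than $X$. When blocked at $(x,y)$, feel up and down the side of the rectangle for a corner at distance less than $\tau$. If there is one, go around the rectangle to height $y$ on its right side, and continue. Otherwise return to $(x,y)$, report a *$\tau$-post* there, and stop. Each encounter has vertical cost at most $4\tau$.

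At a $\tau$-post $(x,y)$, the abscissa $x$ is an integer and the rectangle contains $[x,x+1]\times[y-\tau,y+\tau]$. This gives:

**Fact 4** *If there is a $\tau$-post at $(x,y)$, then $|f(x)-y|\ge\tau$.*

**Slabs.** Fix integers $p\ge1$ and $d\ge0$, and let $b=2^p$ and $m=\lceil n/b^d\rceil$. The *root slab*, at level $d$, consists of columns $0,\dots,mb^d-1$. A slab $Q$ at level $\ell\ge1$ is divided from left to right into equal children $Q_1,\dots,Q_b$ at level $\ell-1$. A slab at level 0 thus has $m$ columns.

A slab is *crossed* once the robot is at or beyond its right edge, or at the wall. Let $\phi(Q)$ be the value of $f$ at the first column of $Q$. Let $V(Q)$ be the sum of $|f(x)-f(x-1)|$ over consecutive columns of $Q$. By (1), the values $V(Q)$ at any one level sum to at most $L$.

**Colorings.** Let $D=3p+3$. A coloring of $[b]$ is *bad* for $H\subseteq[b]$ if it gives the same color to $D$ elements of $H$.

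**Lemma 5** *For every $g\in[b]$ there are $b$ colorings $h_{1,g},\dots,h_{b,g}:[b]\to[g]$ such that, for every $H\subseteq[b]$ with $|H|\le g$, at most $|H|$ of them are bad for $H$.*

**Proof:** No coloring is bad for the empty set. Choose the colorings independently and uniformly. If $1\le|H|\le g$, a given coloring is bad for $H$ with probability at most $g\binom{|H|}{D}g^{-D}\le b/D!$. There are at most $b^t$ sets of size $t$, and at most $b^t$ ways to select $t$ of the colorings. Since $D!\ge2^{D-1}=4b^3$, the probability that the property fails is at most $\sum_{t\ge1}(b^3/D!)^t<1$. $\blacksquare$

Fix such colorings for $g=1,2,4,\dots,b$. They depend only on $b$ and can be found by exhaustive search.

There will be one plan for each *key* $\kappa=(\kappa_1,\dots,\kappa_d)\in[b]^d$. This plan uses the colorings $h_{\kappa_\ell,g}$ in every slab at level $\ell$.

## 5 The Algorithm for One Key

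We describe a procedure Cross$(Q,y,r)$, which attempts to cross $Q$ on the guess that the shortest path is near height $y$. The *radius* $r$ is always a power of two, possibly with negative exponent. A call begins at height $y$, at or beyond the left edge of $Q$. It ends at height $y$ unless the wall is reached.

### 5.1 Fences at level 0

Let $w=\lceil\sqrt m\,\rceil$ and $\tau=r/w$, and let $X$ be the right edge of $Q$.

```
procedure Cross(Q, y, r)                     [Q at level 0]
1  repeat w+1 times:
2      for j = -2w, ..., 2w, while Q is not crossed:
3          Shift(y + jτ);  Advance(τ, X)
4  Shift(y)
```

**Lemma 6** *At level 0, a call has vertical cost at most $62wr$. It crosses $Q$ if $V(Q)\le r$ and $|y-\phi(Q)|\le r$.*

**Proof:** One repetition spends at most $8r$ on shifts and $(4w+1)4\tau\le20r$ on posts. The whole call goes around at most $m$ rectangles, which costs at most $4m\tau\le4wr$. Line 4 costs at most $2r$. The total is at most $28(w+1)r+4wr+2r\le62wr$.

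Suppose the two conditions hold but $Q$ is not crossed. Then $f$ stays in $[y-2r,y+2r]$ on $Q$. Each repetition finds a *fence*, that is, a sequence of posts $(x_j,y_j)$ in $Q$ with $y_j=y+j\tau$ and $x_{-2w}\le\dots\le x_{2w}$.

By Fact 4, $f$ is at least $\tau$ above or below each post. It is above the lowest post and below the highest. So for some $j$,

$$f(x_j)\ge y_j+\tau\qquad\text{and}\qquad f(x_{j+1})\le y_{j+1}-\tau=y_j.$$

Thus $f$ varies by at least $\tau$ over the horizontal extent of each fence. These extents have disjoint interiors, so $V(Q)\ge(w+1)\tau>r$, a contradiction. $\blacksquare$

### 5.2 Higher levels

A call at level $\ell\ge1$ maintains a separate *tier* for each $g\in\{b,b/2,\dots,1\}$. Tier $g$ has $g$ colors and $2g$ *candidates*, namely the heights

$$y+(j-\tfrac12)\,r/g,\qquad -g<j\le g.$$

Every point of $[y-r,y+r]$ is within $r/(2g)$ of a candidate. Each color *holds* one candidate and has a counter. At the start of the call, the colors of a tier hold distinct candidates and all counters are zero.

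```
procedure Cross(Q, y, r)                     [Q at level ℓ ≥ 1]
 1  for i = 1, ..., b:
 2      for g = b, b/2, ..., 1, while Q_i is not crossed:
 3          c := h_{κ_ℓ,g}(i);  z := the candidate held by c in tier g
 4          Shift(z);  Cross(Q_i, z, r/g);  Shift(y)
 5          if Q_i is not crossed:           [a failure in tier g]
 6              add 1 to the counter of c in tier g
 7              if this counter equals D:
 8                  discard z from tier g
 9                  if tier g has no candidates left, return
10                  reassign the colors that held z in tier g
11      if Q_i is not crossed:  Cross(Q_i, y, 2r)
12      if Q_i is not crossed:  return
```

In line 10 the colors are handled one at a time. Each is given a surviving candidate of its tier that is held by the fewest colors, and its counter is reset to zero.

### 5.3 When a call succeeds

We define the *difficulty* $e(Q)$ of a slab by induction on its level. It depends only on $f$ and the key, and not on the robot's walk.

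At level 0, let $e(Q)=V(Q)$. At level $\ell\ge1$, put

$$\delta_i=e(Q_i)+2V(Q),\qquad E=\sum_{i=1}^b\delta_i,\qquad H(t)=\{i\in[b]:\delta_i>t\}.$$

Call a power of two $r\ge E$ *unlucky* if, for some tier $g$, the coloring $h_{\kappa_\ell,g}$ is bad for $H(r/g)$. When $r\ge bE$, all these sets are empty. So the unlucky radii are among the at most $p$ powers of two in $[E,bE)$. Define

$$e(Q)=E+2\sum_{r\text{ unlucky}}r.$$

Note that $e(Q)$ depends on the key only through $\kappa_1,\dots,\kappa_\ell$.

**Lemma 7** *If $r\ge e(Q)$ and $|y-\phi(Q)|\le r$, then* Cross$(Q,y,r)$ *crosses $Q$.*

**Proof:** We use induction on the level, with Lemma 6 as the base. Since $r\ge e(Q)$, we have $r\ge E$, and $r$ is not unlucky. It suffices to show that the procedure does not return at line 9 or line 12.

In tier $g$, fix a candidate $z^*$ within $r/(2g)$ of $\phi(Q)$. If $i\notin H(r/g)$, then $e(Q_i)\le r/g$ and $V(Q)\le r/(2g)$. Consequently

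$$|z^*-\phi(Q_i)|\le r/(2g)+V(Q)\le r/g,$$

and by induction the call Cross$(Q_i,z^*,r/g)$ crosses $Q_i$. So $z^*$ can fail only on children in $H(r/g)$.

A tier tries each child at most once. Discarding $z^*$ would therefore require $D$ distinct elements of $H(r/g)$ with the same color. This is impossible, because $r$ is not unlucky. Hence no tier runs out of candidates, and line 9 never returns.

For the call in line 11, we have $e(Q_i)\le E\le r$ and $|y-\phi(Q_i)|\le r+V(Q)\le2r$. This call succeeds by induction, so line 12 never returns. $\blacksquare$

A particular key may give the root a large difficulty. The next lemma shows that no scene does this for many keys.

**Lemma 8** *The average of $e(\mathrm{root})+L$ over all keys is at most $4b(4p+1)^dL$.*

**Proof:** Let $Q$ be at level $\ell\ge1$, and fix $\kappa_1,\dots,\kappa_{\ell-1}$. This fixes $E$ and all the sets $H(t)$. For $r\ge E$ we have $|H(r/g)|\le gE/r\le g$. By Lemma 5, the number of values of $\kappa_\ell$ that make $r$ unlucky is at most

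$$\sum_{g=1,2,4,\dots,b}gE/r\le2bE/r.$$

Averaging over the $b$ values of $\kappa_\ell$, each of the at most $p$ relevant radii contributes at most $2r\cdot2E/r=4E$ to $e(Q)$. So the average of $e(Q)$ is at most $(4p+1)E$.

Let $T_\ell$ be the average over keys of the total difficulty of all slabs at level $\ell$. By (1),

$$T_0\le L,\qquad T_\ell\le(4p+1)(T_{\ell-1}+2bL).$$

Since $4p+1\ge3$, it follows that $T_\ell+3bL\le(4p+1)(T_{\ell-1}+3bL)$. Hence $T_d+3bL\le(4p+1)^d\cdot4bL$. $\blacksquare$

### 5.4 Cost analysis

Let $\Lambda=1+2D(p+1)(p+4)=O(p^3)$.

**Lemma 9** *For every scene and key, a call of radius $r$ at level $\ell$ has vertical cost at most $\Lambda^\ell(62w+b)\,r$, whether or not it crosses its slab.*

**Proof:** We first count the failures in tier $g$ during one call. While $u$ candidates survive, each is held by at most $\lceil g/u\rceil$ colors. This is true initially, and it is preserved because a reassigned color joins a candidate held by at most $\lfloor(g-1)/u\rfloor$ others.

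A color keeps its candidate until that candidate is discarded. List the candidates in the order in which they are discarded, with any survivors last. The $u$th from the end is held by at most $\lceil g/u\rceil$ colors during the whole call. So the number of color–candidate pairs ever formed is at most

$$\sum_{u=1}^{2g}\lceil g/u\rceil\le2g+g(1+\ln 2g)\le(p+4)g.$$

Each pair accounts for at most $D$ failures. Tier $g$ therefore has at most $D(p+4)g$ failures.

Now we add up the radii of the recursive calls.

* Tier $b$ makes at most $b$ calls of radius $r/b$, for a total of at most $r$.
* Each of the $p$ other tiers $g$ makes a call only after a failure in tier $2g$. Its radii total at most $D(p+4)\cdot2g\cdot r/g=2D(p+4)r$.
* Line 11 makes a call only after a failure in tier 1. Its radii also total at most $2D(p+4)r$.

The sum is at most $\Lambda r$. In addition, line 4 is executed at most $b(p+1)$ times, and its two shifts together cost at most $2r$.

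The cost at level $\ell$ is thus at most $C_\ell r$, where $C_0=62w$ and $C_\ell=\Lambda C_{\ell-1}+2b(p+1)$. Since $2(p+1)\le\Lambda-1$, we have $C_\ell+b\le\Lambda(C_{\ell-1}+b)$, and the lemma follows. $\blacksquare$

**Theorem 10 (Portfolio)** *For every power of two $k$ with $1\le k\le n$, there are plans $P_1,\dots,P_k$ that depend only on $n$ and $k$, never move left, and satisfy*

$$\frac1k\sum_{j=1}^kP_j(S)\le\gamma(k)\sqrt{n/k}\;L(S)\qquad\text{for every scene }S.$$

**Proof:** The plan with key $\kappa$ calls Cross$(\mathrm{root},0,r)$ for $r=1,2,4,\dots$. Each call starts where the previous one ended.

By (1), $|\phi(\mathrm{root})|\le L$. By Lemma 7, the plan reaches the wall no later than the first call with $r\ge e(\mathrm{root})+L$. The radii used thus sum to at most $4(e(\mathrm{root})+L)$. By Lemmas 8 and 9, the average ratio over all $b^d$ keys is at most

$$1+16b\,(62w+b)\,\big((4p+1)\Lambda\big)^d.\tag{2}$$

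Write $k=2^\lambda$. Take $p=\lceil\sqrt{\lambda\log\lambda}\,\rceil$ (or $p=1$ if $\lambda\le1$) and $d=\lfloor\lambda/p\rfloor$. Then $b^d$ divides $k$, so listing each plan $k/b^d$ times gives $k$ plans with the same average.

Since $k/b<b^d\le n$, we have $m\le2bn/k$, and so $62w+b=O(b\sqrt{n/k})$. Also $(4p+1)\Lambda=O(p^4)$. Therefore (2) is at most

$$\sqrt{n/k}\cdot2^{O(p+(\lambda/p)\log(p+1))}\le\gamma(k)\sqrt{n/k}.\qquad\blacksquare$$

These plans build no map even within a trip. Besides the fixed colorings, a plan stores $O(b)$ numbers for each of its at most $d+1$ active calls, which is $k^{o(1)}$ numbers in all.

## 6 Incremental algorithms

Concatenate the portfolios of sizes $1,2,4,\dots,2^{\lfloor\log n\rfloor}$ into a single list $R_1,R_2,\dots$. The portfolio of size $2^\lambda$ occupies positions $2^\lambda$ through $2^{\lambda+1}-1$, so the list has at least $n$ entries.

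**Theorem 11 (No Note)** *The robot that follows $R_i$ on trip $i$ has cumulative ratio $O(\gamma(k)\sqrt{n/k})$ for every $k\le n$.*

**Proof:** By Theorem 10, the first $k$ trips have total length at most

$$\sum_{1\le 2^\lambda\le k}\gamma(k)\sqrt{n2^\lambda}\,L=O\big(\gamma(k)\sqrt{nk}\,L\big).\qquad\blacksquare$$

By Theorem 1 of [4], every deterministic robot has cumulative ratio $\Omega(\sqrt{n/k})$, whatever its memory. So the cumulative measure can barely distinguish a robot that learns from one that does not.

Some trips of the robot in Theorem 11 may be long. To bound every trip, we let the robot remember the position of one plan in the list.

**Theorem 12 (Logarithmic Note)** *There is a robot that keeps $\lceil\log i\rceil$ bits after trip $i$ and has $\rho_i=O(\gamma(i)\sqrt{n/i})$ for every $i\le n$. Conversely, any robot with $\rho_i\le G\sqrt{n/i}$ needs a note of at least $\log i-2\log G-7$ bits at the start of trip $i$.*

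**Proof:** The note is the position of a plan called the *champion*. On trip 1 the robot follows $R_1$, which becomes the champion.

On trip $i>1$ it races the champion against $R_i$, using the doubling method of [2]. For $t=1,2,4,\dots$, it follows the champion for distance $t$ and retraces its steps to $s$, and then does the same with $R_i$. The trip ends when one of the two reaches the wall, and that plan becomes the champion.

Let $\langle P\rangle$ be the least power of two that is at least $P(S)$. The winner of a race has the smaller value of $\langle\cdot\rangle$, and the race ends when $t$ equals this value. By induction, the race on trip $i$ ends at $t=\min_{j\le i}\langle R_j\rangle$. The length of the trip is at most

$$4(1+2+4+\dots+t)<8t<16\min_{j\le i}R_j(S).$$

The first $i$ entries of the list contain a complete portfolio of size between $i/4$ and $i$. Theorem 10 now gives the upper bound.

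For the converse, a $\beta$-bit note allows at most $2^\beta$ plans on trip $i$. Theorem 1 gives $G\sqrt{n/i}\ge\frac1{11}\sqrt{n/2^\beta}$, so $2^\beta\ge i/(121G^2)$. $\blacksquare$

Finally, the linear bound in Theorem 3 has the right order.

**Theorem 13 (Linear Note)** *From a shortest path one can compute a note of $O(n)$ bits with which a fixed robot has ratio $O(1)$.*

**Proof:** Let $\tau$ be the least power of two that is at least $L/n$. Let $v(x)$ be an integer nearest to $f(x)/\tau$, and put $v(-1)=0$. By (1),

$$\sum_{x=0}^{n-1}|v(x)-v(x-1)|\le L/\tau+n\le2n.$$

The note lists these signed differences in unary, using $O(n)$ bits.

The robot makes one attempt for each $t=1,2,4,\dots$, starting from wherever it stands. For $x=0,\dots,n-1$ it performs Shift$(t\,v(x))$ and Advance$(t,x+1)$. It abandons the attempt if it meets a post. Each attempt has vertical cost $O(nt)$.

For $t=\tau$ we have $|f(x)-t\,v(x)|\le t/2$, so by Fact 4 no post is met and the wall is reached. The total length is $O(n\tau)=O(L)$. $\blacksquare$

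## 7 Conclusion and Open Problems

Up to a subpolynomial factor, the optimal deterministic rate of improvement in the wall problem requires no record of the obstacles. A fixed list of plans gives the cumulative bound, and a pointer into that list gives the per-trip bound. A note as long as a description of the route becomes necessary when the ratio is to be constant.

We have not determined the exact price of forgetting. For $k=\Theta(n)$, Theorem 3 shows that the factor $\gamma(k)$ in Theorem 10 cannot be made smaller than $\Omega(\log n/(\log\log n)^2)$. Can it be made polylogarithmic? Can it be made constant when $k\le n^{1-\varepsilon}$?

The robot of Theorem 12 uses scratch memory to retrace its steps. We do not know whether the same per-trip bound is possible for a robot that never moves left and has small memory at all times.

Point targets also remain to be treated. The reduction in [4] stores two paths leading to the target, so it does not apply directly to a robot with a short note.

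## References

[1] A. Andoni, R. Krauthgamer and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.

[2] R. Baeza-Yates, J. Culberson and G. Rawlins. Searching in the plane. *Information and Computation* 106, 1993.

[3] P. Berman, A. Blum, A. Fiat, H. Karloff, A. Rosén and M. Saks. Randomized robot navigation algorithms. *SODA*, 1996.

[4] A. Blum and P. Chalasani. An on-line algorithm for improving performance in navigation. *SIAM J. Comput.* 29, 2000.

[5] A. Blum, H. Karloff, Y. Rabani and M. Saks. A decomposition theorem for task systems and bounds for randomized server problems. *SIAM J. Comput.* 30, 2000.

[6] A. Blum, P. Raghavan and B. Schieber. Navigating in unfamiliar geometric terrain. *SIAM J. Comput.* 26, 1997.

[7] H.-J. Böckenhauer, D. Komm, R. Královič and R. Královič. On the advice complexity of the $k$-server problem. *ICALP*, 2011.

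[8] A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM* 39, 1992.

[9] S. Bubeck, C. Coester and Y. Rabani. The randomized $k$-server conjecture is false! *STOC*, 2023.

[10] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024.

[11] H. Karloff, Y. Rabani and Y. Ravid. Lower bounds for randomized $k$-server and motion-planning algorithms. *SIAM J. Comput.* 23, 1994.

[12] D. Krizanc. A time-randomness trade-off for search on a line. arXiv:2612.17040, 2026.

[13] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.

[14] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84, 1991.

[15] A. Pelc and R. N. Yadav. Advice complexity of treasure hunt in geometric terrains. arXiv:1811.06823, 2018.
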